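# Odd Holes and the Complexity of the Generalized Stable Set Problem for Gadget Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a finite library of closed bidirected graphs, called gadgets, which may be glued along shared blocks of vertices in any pattern. We determine the complexity of the generalized stable set problem on the resulting assemblies, when the weights are arbitrary and the gluing is given. The answer depends only on the odd holes in the transitive closures of the nondegenerate assemblies. If these holes have bounded length, the problem is solvable in polynomial time. Otherwise it is NP-hard. If there is no such hole, and in particular if all these closures are perfect, the problem reduces to one minimum cut computation in a network of linear size. The constants depend on the library.

## 1 Introduction

A *bidirected graph* $G=(V,E)$ records a system of inequalities in 0–1 variables $x_i$, $i\in V$. A $(+,+)$-edge stands for $x_i+x_j\le1$, a $(-,-)$-edge for $x_i+x_j\ge1$, and a $(+,-)$-edge for $x_i\le x_j$. A 0–1 vector satisfying the system is a *solution*. For $w\in\mathbf Z^V$, the *generalized stable set problem* is

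$$\text{maximize}\Big\{\sum_{i\in V}w_ix_i\ \Big|\ x\text{ is a solution of }G\Big\}.\tag{1.1}$$

A simple and transitive bidirected graph is *closed* [7, 13]. We call $G$ *nondegenerate* if its transitive closure is simple.

A closed bidirected graph is perfect exactly when its underlying undirected graph is perfect [4, 11]. Tamura [13] solved (1.1) for these graphs by a reduction to the algorithm of Grötschel, Lovász and Schrijver [3]. His motivating example is a facility location model in which each rule contributes a small piece of the graph. Reductions of probabilistic inference to perfect graphs are also built from local pieces [6, 14]. This raises two questions. Which pieces can be combined freely without making (1.1) hard? And when all combinations are perfect, is the full perfect graph algorithm needed?

A *library* consists of finitely many *block types* and finitely many *gadgets*, all of them closed bidirected graphs. Each gadget has a list of disjoint vertex sets, its *ports*, and each port induces a labelled copy of a block type. An *assembly* is formed from copies of block types, called *blocks*, and copies of gadgets. Every port is identified with a block of its type, and distinct ports of one gadget go to distinct blocks. A block may belong to any number of gadgets. The *size* of an assembly is its number of blocks and gadgets. An input assembly comes with this decomposition.

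The solutions of a block are its *states*. Thus a block can encode a variable with many values, and a gadget can impose both hard and soft constraints. An *odd hole of the library* is an induced odd cycle of length at least five in the underlying graph of the transitive closure of a nondegenerate assembly. For every fixed library we prove the following (Theorems 3.4 and 5.4).

(a) If its odd holes have unbounded length, then (1.1) is NP-hard on its assemblies.

(b) If its odd holes have bounded length, then (1.1) is solvable in polynomial time on all its assemblies.

(c) If it has no odd hole, then (1.1) on an assembly of size $n$ reduces to one minimum cut problem with $O(n)$ nodes and arcs.

With undirected gadgets these are statements about the ordinary maximum weighted stable set problem.

Valued constraint satisfaction with a finite language has an algebraic dichotomy [2, 8, 15]. For languages containing all unary functions there is an explicit one, based on orienting pairs of values [9]. We borrow this idea of orientation, but the result of [9] does not apply, because linear weights need not give all functions of the states of a block. The criterion in (a) and (b) is graph-theoretic and covers all weights at once. The last step of (b) uses a theorem of [8].

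Abrishami, Chudnovsky, Dibek and Vušković [1] obtained a submodular function from any stable set of terminals joined only by even induced paths. Submodularity does not account for (c), since some submodular functions of four variables have no cut representation [16]; see also [5]. Weller and Jebara [14] found a similar limitation for their reduction to bipartite graphs, and suggested that perfect graphs might reach further. By (c), a minimum cut suffices for any finite library whose nondegenerate assemblies all have perfect closures, whatever the domains and their encodings.

Section 2 fixes notation. Section 3 introduces an orientation of a library and proves (a) and (b). Section 4 proves a parity lemma for three paths, and Section 5 uses it to prove (c).

## 2 Preliminaries

Each vertex gives two complementary *literals*. An edge forbids two literals $a,b$ from being true together, and gives two arcs $a\to\bar b$ and $b\to\bar a$. We write $a\Rightarrow b$ if there is a directed walk, possibly of length zero, from $a$ to $b$. Then $G$ is nondegenerate if and only if there is no directed cycle and no literal with $a\Rightarrow\bar a$. It is closed if, in addition, the ends of every directed walk of positive length are joined by an arc.

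For nondegenerate $G$, let $L(G)$ be the undirected graph on the literals in which $a$ and $b$ are adjacent when $a\Rightarrow\bar b$. Complementary literals are adjacent, and

$$a\Rightarrow x\ \text{ and }\ a'\Rightarrow\bar x\quad\text{imply that $a$ and $a'$ are adjacent.}\tag{2.1}$$

We identify a solution with its set of true literals. The solutions are the stable sets of $L(G)$ with one literal from each vertex. By (2.1), one of $x,\bar x$ can be added to any stable set, so every stable set extends to a solution.

For solutions $I,J$, a *component of* $I\triangle J$ is a connected component $K$ of $L(G)[I\triangle J]$. It is bipartite and closed under complementation. *Exchanging* $K$ gives two solutions $I\triangle K$ and $J\triangle K$ with the same total weight as $I$ and $J$.

**Proposition 2.1.** *Let $G$ be nondegenerate and $k\ge5$. Then $L(G)$ has a hole of length $k$ if and only if the underlying graph of the closure of $G$ has one.*

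**Proof.** At each vertex of a hole of the underlying graph, the two edges have the same sign, since otherwise transitivity gives a chord. These signs select a hole of $L(G)$.

Conversely, a hole of length $k$ in $L(G)$ contains no complementary pair, by (2.1). Suppose that two nonadjacent literals $u,v$ of the hole come from adjacent vertices. Up to symmetry, $u\Rightarrow v$ or $\bar u\Rightarrow v$. In the first case every neighbor of $v$ is a neighbor of $u$. In the second, every neighbor of $u$ is adjacent to every neighbor of $v$. Neither is possible in a hole of length at least five. ∎

A *tree assembly* is one whose incidence graph of blocks and gadgets is a tree. A single block is a tree assembly, and so is a single gadget with its blocks.

**Lemma 2.2.** *Let $A$ be a tree assembly and $A'$ a connected subassembly. Then $A$ is nondegenerate, $L(A')$ is an induced subgraph of $L(A)$, and every solution of $A'$ extends to $A$.*

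**Proof.** Take a directed walk of positive length with both ends in $A'$. Remove the gadgets outside $A'$ one at a time, starting from the leaves. The gadget being removed shares only one block with the rest. As the gadget is closed, each excursion of the walk into it can be replaced by an arc of that block. We end with a walk of positive length in $A'$.

Taking for $A'$ a gadget or block containing a given literal proves nondegeneracy. The other assertions follow, since stable sets extend to solutions. ∎

A *fold* from one assembly to another maps blocks to blocks and gadgets to gadgets, preserving types and port identifications. An injective fold is an *embedding*. Folds preserve arcs, and solutions pull back along them. If an assembly folds onto a nondegenerate assembly with $\lambda$ literals, then its directed walks have fewer than $\lambda$ arcs.

We need the following special case of the theorem of Kolmogorov, Krokhin and Rolínek on cyclic fractional polymorphisms.

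**Theorem 2.3 ([8]).** *Consider the maximization of a sum of functions $f_c:D^{r_c}\to\mathbf Q\cup\{-\infty\}$, with $D$ finite. Suppose that two commutative binary operations $\vee,\wedge$ on $D$, applied coordinatewise, satisfy*

$$f_c(t\vee t')+f_c(t\wedge t')\ge f_c(t)+f_c(t')\quad\text{for all }c,t,t'.\tag{2.2}$$

*Restrict each variable to the values it takes in assignments of finite total value. Then the basic linear programming relaxation has the same optimal value as the problem.*

This relaxation chooses a probability distribution on the feasible tuples of each $f_c$, with consistent marginals for each variable.

## 3 An orientation for gadget libraries

Let $A$ be a tree assembly. An edge $aa'$ of $L(A)$ *passes* a block $b$ if $a\Rightarrow x$ and $a'\Rightarrow\bar x$ for some literal $x$ of $b$. Equivalently, some directed walk from $a$ to $\overline{a'}$ visits $b$. A connected subgraph with at least one edge has an edge passing $b$ whenever it contains a literal of $b$, or literals on two different sides of $b$.

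A *strand* $(A,K)$ is a connected bipartite induced subgraph $K$ of $L(A)$ whose edges together pass at least two blocks. An *orientation* of the library chooses a *positive side* $K^+$ of every strand in every tree assembly, subject to one rule: an embedding that maps a strand $K$ into a strand $K'$ must map $K^+$ into $K'^+$.

**Lemma 3.1.** *If the library has an orientation, its odd holes have bounded length.*

**Proof.** Let $s$ bound the number of vertices of a gadget or block type, and let $\ell=2s(2s+1)+1$. We first show that an induced path with at least $\ell$ literals in a tree assembly is a strand.

By (2.1), the edges that pass through a fixed pair $x,\bar x$ lie in a complete bipartite subgraph. An induced path therefore has at most two of them. If its edges pass at most one block, then deleting at most $2s$ edges leaves paths that each lie in one gadget or block. The path then has fewer than $\ell$ literals.

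Now let $C$ be an odd hole of length $k>\ell+1$ in $L(G)$, where $G$ is a connected nondegenerate assembly. Fix a directed walk for each edge of $C$. The universal cover of the incidence graph defines a possibly infinite tree assembly that folds onto $G$. Go around $C$ repeatedly and lift the chosen walks. This gives literals $c_0,c_1,\dots$ and a covering transformation sending each $c_j$ to $c_{j+k}$.

Any $\ell$ or $\ell+1$ consecutive terms form an induced path, since a chord would project to a chord of $C$. They form a strand in a sufficiently large finite subtree. By the rule for orientations, the positive sides of all these strands use indices of the same parity. The covering transformation reverses that parity, which contradicts the same rule. ∎

We shall repeatedly use the following construction. Let $(A,K)$ be a strand passing blocks $b\ne b'$. Its *mirror chain* consists of $2N$ copies of $A$, where copies $j$ and $j+1$ share $b'$ for odd $j$ and share $b$ for even $j$. Its two *ends* are the copies of $b$ in the first and last copies of $A$. By (2.1), consecutive copies of $K$ are joined by an edge.

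Suppose that $(A,K)$ is embedded in a strand $(A',K')$, and identify one end of the chain with the image of $b$. The result is a tree assembly that folds onto $A'$. Hence $K'$ and the copies of $K$ together form a strand, whose sides are the preimages of the sides of $K'$.

**Lemma 3.2.** *If the library has no orientation, then it has arbitrarily long odd holes, and (1.1) is NP-hard on its nondegenerate assemblies.*

**Proof.** Consider triples $(A,K,S)$, where $S$ is a side of the strand $K$. Join two triples when an embedding maps one strand and side into the other. If no triple were connected to its opposite, we could choose one from each pair of opposite connected classes and obtain an orientation. So, after inserting identity maps, there is a sequence of embeddings

$$(A_0,K_0)\to(A_1,K_1)\leftarrow(A_2,K_2)\to\cdots\leftarrow(A_{2m},K_{2m})=(A_0,K_0)$$

that carries a side $S$ of $K_0$ to the other side. Let $\lambda$ bound the number of literals of each $A_t$, and let $N$ be large.

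Arrange copies of $A_0,A_1,A_3,\dots,A_{2m-1},A_{2m}$ in a row, and call them *stations*. Join consecutive stations by a mirror chain of the even-indexed strand embedded in both. We call the result a *link*. For a simple graph $F$, form an assembly $G_F$ with one copy of $A_0$ for each vertex and one link for each edge, the end stations of the link being the copies for its two ends. Let $\widetilde K$ be the set of literals in all the copies of the $K_t$.

A station with its incident chains folds onto that station. Call it a *piece*. Every connected set of fewer than $2N$ edges of $G_F$ lies in some piece and avoids the other stations. It follows that directed walks have fewer than $\lambda$ arcs, and that $G_F$ is nondegenerate. It also follows that a cycle of length at most $2N/\lambda$ in $L(G_F)[\widetilde K]$ folds to a closed walk in some $K_t$, and so is even.

The part of $\widetilde K$ in a link $ij$ is connected. Carrying the sides along the link gives a proper 2-coloring of it, in which the copies $S_i,S_j$ of $S$ at the two ends have different colors. If $F$ is a triangle, $L(G_F)[\widetilde K]$ is therefore not bipartite. Its shortest odd cycle is a hole of length greater than $2N/\lambda$. By Proposition 2.1, this proves the first assertion.

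For the second, fix $N$ large and let $F$ be arbitrary. In the part of $\widetilde K$ in each link, take a shortest path between the two end copies of $K_0$. Literals adjacent to other links lie within $\lambda$ copies of an end station. Their distance from the copy of $K_0$ in that station is bounded independently of $N$, so they occur only near the corresponding end of the path. Near the middle of the path for $ij$, mark an edge $uu'$, with $u$ nearer to $i$, such that $u$ has the color of $S_i$. Then $u'$ has the color of $S_j$.

Let $H$ be induced by these paths and the copies of $K_0$ for the vertices of $F$. Deleting the marked edges leaves one connected bipartite graph $H_i$ for each $i\in V(F)$. The marked edge for $ij$ joins the side containing $S_i$ to the side containing $S_j$.

Put $\mu=|V(F)|+1$. Give $u\in H_i$ the weight $\mu\deg_{H_i}(u)$, add 1 to one literal of each $S_i$, and give all other literals weight zero. A stable set of $H_i$ covers all edges of $H_i$ exactly when it is a side. Hence the maximum weight of a stable set is $\mu\sum_i|E(H_i)|+\alpha(F)$, where $\alpha$ is the stability number. Stable sets extend to solutions, and weights on literals define an objective of the form (1.1) plus a constant. Thus solving (1.1) on $G_F$ determines $\alpha(F)$. ∎

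From now on, fix an orientation. Let $I,J$ be solutions of a tree assembly $A$, and let $u\in I\triangle J$. We call $u$ *anchored* for $I,J$ if $A$ can be enlarged to a tree assembly, and $I,J$ extended to it, so that the component of $I\triangle J$ containing $u$ is a strand. We then write $I<_uJ$ if the positive side of this strand lies in $I$.

**Proposition 3.3.**

(a) *If $u$ is anchored, exactly one of $I<_uJ$ and $J<_uI$ holds. Being anchored, and this relation, are constant on each component of $I\triangle J$.*

(b) *Neither changes on restricting to a connected subassembly containing $u$. For a literal of a block, they therefore depend only on the two states of that block.*

(c) *An unanchored component contains literals of at most one block.*

**Proof.** Two enlargements of $A$ can be glued along $A$. The component of $u$ in the resulting tree assembly contains both earlier components, so their positive sides agree. This proves (a). For (b), an enlargement of $A$ is also an enlargement of the subassembly, and an enlargement of the subassembly can be glued to $A$. For (c), a component with literals of two blocks is already a strand. ∎

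Given a weighted assembly, we treat isolated blocks by enumeration and assign the weights of every other block to one gadget containing it. For a gadget $c$ and a tuple $t$ of states of its blocks, let $f_c(t)$ be the largest weight of a solution of $c$ with these states, or $-\infty$ if there is none. Problem (1.1) is to maximize $\sum_cf_c$.

**Theorem 3.4.** *Fix a finite library. If its odd holes have bounded length, then (1.1) is solvable in polynomial time on its assemblies. Otherwise (1.1) is NP-hard on its assemblies.*

**Proof.** By Lemmas 3.1 and 3.2, the odd holes have bounded length exactly when an orientation exists, and the problem is NP-hard otherwise. Assume that there is an orientation.

For states $d,d'$ of one block type, we define states $d\vee d'$ and $d\wedge d'$ by exchanging components of $d\triangle d'$. On each anchored component, $d\vee d'$ receives the positive side. On the union $\kappa$ of the unanchored components, it receives the lexicographically larger of $d\cap\kappa$ and $d'\cap\kappa$. In both cases $d\wedge d'$ receives the other part. The two operations are commutative and idempotent.

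Let $I,J$ attain $f_c(t),f_c(t')$. By Proposition 3.3, the exchanges prescribed at the blocks are consistent on each component of $I\triangle J$. Performing them proves (2.2).

Let $D$ be the disjoint union of the state sets. Give tuples of the wrong types the value $-\infty$, and extend the operations to $D$ in any commutative way. The states occurring in solutions are found by 2-satisfiability, so Theorem 2.3 gives the optimal value by linear programming. Fixing a state preserves (2.2), by idempotence. We therefore obtain an optimal solution by fixing the blocks one at a time. ∎

## 4 A parity lemma for three paths

This section concerns undirected graphs. We write $|P|$ for the number of edges of a path $P$. On a path starting at $h$, the *position* of a vertex is its distance from $h$ along the path. A *contact* between two such paths is a pair of vertices other than $h$, one from each, that are equal or adjacent.

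A *frame* $(P,R,Q;M)$ consists of induced paths $P,R,Q$ of positive length, from a common vertex $h$ to vertices $p,r,q$, and an induced path $M$ disjoint from them. The ends $m,m'$ of $M$ may coincide. We require the following.

(F1) The three vertices in position 1 are distinct and pairwise nonadjacent.

(F2) No vertex of one of $P,R,Q$ has contacts with both of the others.

(F3) For any two of $P,R,Q$, consider the edges between them that join positive positions of opposite parity. The ends of these edges on the first path all have positions of the same parity.

(F4) The only edge between $P$ and $M$ is $pm$, and the only edge between $R$ and $M$ is $rm'$. The vertex $q$ has a neighbor in $M$, and no other vertex of $Q$ has one.

The closed walk formed by $P$, $M$ and $R$ may have many chords. The next lemma shows that the presence of $Q$ still fixes its parity.

**Lemma 4.1.** *In a graph without odd holes, $|P|+|R|+|M|$ is even for every frame.*

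**Proof.** We use induction on the total number of contacts, and then on $|P|+|R|+|Q|$. Every frame constructed below keeps the three first vertices and has only old contacts, at their old positions. Thus (F1)–(F3) are inherited.

*Case 1: $p$ has no contact with $R$.* If $|P|=1$, then $P,M,R$ form a hole, and we are done. Otherwise move $p$ from $P$ to $M$, and cut $Q$ at its first vertex with a neighbor in the new middle path. This is a smaller frame with the same value of $|P|+|R|+|M|$.

The case in which $r$ has no contact with $P$ is symmetric. So assume that $p$ has a contact with $R$ and that $r$ has one with $P$. By (F2), neither has a contact with $Q$.

*Case 2: $q$ has exactly one neighbor $a$ in $M$.* Let $M_1$ be the subpath from $m$ to $a$. We claim that $|P|+|Q|+|M_1|$ is even. If $|P|=1$, these paths form a hole. Otherwise let $R'$ be $R$ cut at its first vertex with a neighbor in the path $pM_1$. Such a vertex exists because $p$ has a contact with $R$. The frame $(P-p,Q,R';pM_1)$ has fewer contacts and proves the claim.

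Similarly $|R|+|Q|+|M_2|$ is even, where $M_2$ runs from $a$ to $m'$. Adding the two sums finishes this case.

*Case 3: $q$ has at least two neighbors in $M$.* Then $m\ne m'$, so $p\notin R$ and $r\notin P$ by (F4). Let $y$ be the first neighbor of $p$ on $R-h$, and let $g$ be the first neighbor of $r$ on $P-h$. Write $R_y$ and $P_g$ for the initial subpaths ending at these vertices.

We claim that $p$ and $y$ have positions of opposite parity. If $|P|=1$, then $p$ and $R_y$ form a hole by (F1), which gives the claim. Otherwise let $a$ be the neighbor of $q$ in $M$ nearest to $m$, and extend $Q$ along $M$ from $a$ to $m$, obtaining $Q'$. Since $a\ne m'$, the new vertices have no neighbors in $P-p$ or in $R$. Hence $(P-p,R_y,Q';p)$ is a frame with fewer contacts, and the claim follows.

In the same way, $g$ and $r$ have positions of opposite parity. By (F3),

$$|P_g|\equiv|P|,\qquad |R_y|\equiv|R|,\qquad |P|+|R|\equiv1\pmod 2.\tag{4.1}$$

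If $p$ and $r$ are adjacent, they form a hole with $M$, of length $|M|+3$. Then $|M|$ is odd, as required.

If they are nonadjacent, then $g\ne p$ and $y\ne r$. By (4.1), $g$ is not adjacent to $p$, and $y$ is not adjacent to $r$. Let $M'$ be the induced path from $r$ through $M$ to $p$. Then $(P_g,R_y,Q;M')$ is a frame with fewer contacts. Since $|M'|=|M|+2$, induction and (4.1) finish the proof. ∎

A vertex *touches* a set if it belongs to the set or has a neighbor in it. Indices in the next lemma are taken modulo 3.

**Lemma 4.2.** *Let $H$ have no odd hole, let $h$ be a vertex with a stable neighborhood, and let $I_1,I_2,I_3$ be stable sets of $H-h$. Let $P_i$ be an induced path from $h$ whose odd positions lie in $I_i\setminus I_{i+1}$ and whose positive even positions lie in $I_{i+1}\setminus I_i$. Then no vertex of $I_1\cup I_2\cup I_3$ touches all three paths $P_i-h$.*

**Proof.** Suppose that $u$ is such a vertex, say $u\in I_1$. We first show that $u$ is not adjacent to $h$. If it were, it would not lie on $P_3$, and its first neighbor on $P_3-h$ would have an odd position $k\ge3$. This gives an odd hole of length $k+2$.

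We may therefore cut each path at its first neighbor of $u$. Choose the paths and $u$ so that the total length is least. Then $u$ lies on none of the paths and is adjacent only to their last vertices. No vertex of a path has contacts with both of the others, since using that vertex in place of $u$ would shorten the paths.

The three first vertices are distinct and nonadjacent. Positive even positions of $P_i$ and odd positions of $P_{i+1}$ all lie in the stable set $I_{i+1}$, which gives (F3). Thus $(P_1,P_3,P_2;u)$ is a frame.

The neighbors of $u$ lie outside $I_1$. Hence $|P_1|$ is even and $|P_3|$ is odd, contrary to Lemma 4.1. ∎

## 5 A reduction to the minimum cut problem

Throughout this section the library has no odd hole. It has an orientation by Lemma 3.2. We show that the relations $<_u$ fit together into chains, and then build a network from these chains.

**Lemma 5.1.** *Let $I_1,I_2,I_3$ be solutions of a tree assembly $A$. Let $uv$ be an edge of $L(A)$ with $u\in I_1$, $v\in I_2$ and $u,v\notin I_3$. Then the relations*

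$$I_1<_uI_2,\qquad I_2<_vI_3,\qquad I_3<_uI_1$$

*cannot all hold.*

**Proof.** Suppose that they do. Glue three enlargements witnessing them, and extend the remaining solutions by Lemma 2.2. We may then assume that the three components $K_i\subseteq I_i\triangle I_{i+1}$ are strands of $A$, with $K_i^+\subseteq I_i$. The literal $u$ touches all three.

Attach to $A$ a long mirror chain of each $(A,K_i)$, and pull back the solutions. Let $\widetilde K_i$ be the strand formed by $K_i$ and its copies in chain $i$. Choose a positive literal $z_i$ in the last copy. Let $H$ be induced by $u$ and the three strands $\widetilde K_i$.

The enlarged assembly folds onto $A$, so an edge of $H$ spans a number of copies that is bounded independently of the chain lengths. In particular, the $z_i$ are pairwise nonadjacent. An induced path $\Pi$ of $H$ from $z_i$ to $z_j$, $i\ne j$, begins with a segment that lies in $\widetilde K_i$ and passes two blocks. This segment is a strand contained in both $\Pi$ and $\widetilde K_i$. Therefore $z_i\in\Pi^+$. Likewise $z_j\in\Pi^+$, so $\Pi$ has even length.

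The graph $H$ has no odd hole, by Proposition 2.1. By the previous paragraph, adding a vertex $h$ adjacent to $z_1,z_2,z_3$ creates none. Induced paths from $h$ through the three strands to literals touching $u$ now contradict Lemma 4.2. ∎

Call a set $\Omega$ of solutions of a tree assembly *anchored* if, for all $I,J\in\Omega$, every literal of $I\triangle J$ is anchored.

**Lemma 5.2.** *Let $\Omega$ be anchored, and let $I,I',J,J'\in\Omega$ and $v\in(I\cap I')\setminus(J\cup J')$. Then we cannot have*

$$I<_vJ<_vI'<_vJ'<_vI.\tag{5.1}$$

**Proof.** Suppose that (5.1) holds. Enlarge the assembly so that the component of $v$ in $I\triangle J$ is a strand, and extend $I'$ and $J'$. On each component of $I\triangle I'$ that misses the original assembly, change $I'$ to agree with $I$. Do the same for $J'$ and $J$. By Proposition 3.3, all literals of $I\triangle I'$ and of $J\triangle J'$ are now anchored for these respective pairs.

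Consider the literals that, among the four solutions, belong exactly to $I$ and $I'$ or exactly to $J$ and $J'$. Let $K$ be the connected component of $v$ in the subgraph they induce. The relations (5.1) hold throughout $K$.

Suppose that $u\in K$ has a neighbor $q\notin K$ in one of the four solutions. By the cyclic symmetry of (5.1), we may assume that $u\in I\cap I'$ and that $q$ belongs only to $J$. If $J<_qJ'$, then $I,J,J'$ contradict Lemma 5.1 at the edge $uq$. If $J'<_qJ$, then $J,I',J'$ contradict it at the edge $qu$.

Hence $K$ is a whole component of both $I\triangle J$ and $I'\triangle J$. It is a strand, and $K^+=K\cap I=K\cap I'$. This gives $I'<_vJ$, contrary to (5.1). ∎

Let $\Omega$ be anchored and nonempty. For $u\in I\in\Omega$, put

$$B_u(I)=\{J\in\Omega\mid u\notin J,\ J<_uI\}.$$

For fixed $u$ these sets form a chain under inclusion, since two incomparable ones would give (5.1). Define

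$$
\begin{aligned}
X_u(I)&=B_u(I)\cup\{I'\in\Omega\mid u\in I',\ B_u(I')\subsetneq B_u(I)\},\\
Y_u(I)&=B_u(I)\cup\{I'\in\Omega\mid u\in I',\ B_u(I')\subseteq B_u(I)\}.
\end{aligned}
$$

The distinct pairs $(X_u(I),Y_u(I))$ are the *intervals* of $u$. Their differences $Y\setminus X$ partition the set of members of $\Omega$ that contain $u$.

Call $y:2^\Omega\to\{0,1\}$ *admissible* if $y(\emptyset)=0$, $y(\Omega)=1$, and $y(U)\le y(U')$ whenever $U\subseteq U'$. In the spirit of Stanley's transfer map for posets [12], set

$$\pi_u(y)=\sum_{(X,Y)\text{ an interval of }u}\big(y(Y)-y(X)\big).$$

**Lemma 5.3.** *For every admissible $y$, the vector $\pi(y)$ is the incidence vector of a solution. For $I\in\Omega$, the admissible function $y_I$ that equals 1 exactly on the sets containing $I$ gives the solution $I$.*

**Proof.** Say that $(X,Y)$ precedes $(X',Y')$ if $Y\subseteq X'$. Of two distinct intervals of one literal, one precedes the other, by construction. We show the same for intervals of adjacent literals $u,v$.

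Let $u\in I$ and $v\in J$, and assume by symmetry that $I<_uJ$, so that also $I<_vJ$. Let $J'\in Y_u(I)$. There are three cases.

- If $u,v\notin J'$, then $J'<_uI$. Lemma 5.1 gives $J'<_vJ$.
- If $u\in J'$, then $B_u(J')\subseteq B_u(I)$, so $J\notin B_u(J')$. Hence $J'<_uJ$, and equivalently $J'<_vJ$.
- If $v\in J'$, then $J'<_uI$, and equivalently $J'<_vI$. Thus $I\in B_v(J)\setminus B_v(J')$, which gives $B_v(J')\subsetneq B_v(J)$.

In each case $J'\in X_v(J)$. Therefore $Y_u(I)\subseteq X_v(J)$.

So the intervals of $u$ and $v$ are linearly ordered, and monotonicity of $y$ gives $\pi_u(y)+\pi_v(y)\le1$. Both terms are nonnegative integers. If $v=\bar u$, the differences $Y\setminus X$ of these intervals partition $\Omega$, and the sum telescopes to $y(\Omega)-y(\emptyset)=1$. Hence $\pi(y)$ is a solution.

Finally, $y_I(Y)-y_I(X)=1$ exactly when $I\in Y\setminus X$. This proves the second assertion. ∎

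We can now give the reduction.

**Theorem 5.4.** *Fix a finite library without odd holes. For any assembly of size $n$ and any weights, (1.1) reduces with $O(n)$ arithmetic operations and comparisons to one minimum cut problem in a network with $O(n)$ nodes and arcs. In particular, this holds if the closure of every nondegenerate assembly is perfect.*

**Proof.** The relations $<_u$ for single gadgets and blocks form a finite table that depends only on the library. We regard this table as part of the algorithm. Order the variables with all block variables first.

*Step 1. Tabulation.* Compute the functions $f_c$ of Section 3. When $f_c(t)$ is finite, let $I_c(t)$ be the lexicographically largest solution attaining it.

*Step 2. Removal of dominated states.* For states $d,e$ of a block $b$ and a gadget $c$ containing $b$, put

$$\delta_c(d,e)=\min\{f_c(e,t)-f_c(d,t)\mid f_c(d,t)>-\infty\},$$

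where $t$ ranges over the states of the other blocks of $c$. Let $\delta(d,e)$ be the sum over all such $c$. Delete $d$ if some state $e$ has $\delta(d,e)>0$, or has $\delta(d,e)=0$ and is lexicographically larger than $d$. The lexicographically largest optimal solution $I^*$ of the assembly, if one exists, uses no deleted state.

The surviving states of $b$ form an anchored set. To see this, suppose that $d,d'$ survive and that the set $\kappa$ of unanchored literals of $d\triangle d'$ is nonempty. Put $e=d\triangle\kappa$ and $e'=d'\triangle\kappa$. Exchange the components of $I_c(d,t)\triangle I_c(d',t')$ that meet $\kappa$. By Proposition 3.3, no block literal outside $\kappa$ changes. Hence

$$f_c(e,t)+f_c(e',t')\ge f_c(d,t)+f_c(d',t')$$

for all feasible $t,t'$, and so $\delta(d,e)+\delta(d',e')\ge0$. The changes from $d$ to $e$ and from $d'$ to $e'$ are opposite and nonzero, so one of them is a lexicographic increase. Thus $d$ or $d'$ was deleted, a contradiction.

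*Step 3. Removal of unsupported states.* Repeatedly delete a state if, in some gadget containing its block, it belongs to no feasible tuple of surviving states. This takes linear time and keeps the states of $I^*$. If a block loses all its states, the assembly has no solution.

Otherwise let $\Omega_b$ be the surviving states of $b$, and let $\Omega_c$ consist of the $I_c(t)$ for feasible tuples $t$ of surviving states. The restriction maps $\rho_{cb}:\Omega_c\to\Omega_b$ are onto.

For $I,J\in\Omega_c$, every component of $I\triangle J$ contains a block literal. Otherwise exchanging it would keep all states and improve one of $I,J$, in weight or lexicographically. Hence $\Omega_c$ is anchored.

*Step 4. Construction of the network.* Introduce admissible functions $y_b$ and $y_c$ for all these sets, subject to

$$y_c(\rho_{cb}^{-1}(U))=y_b(U)\qquad(b\text{ a block of }c,\ U\subseteq\Omega_b).\tag{5.2}$$

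Let $u$ be a literal of $b$. By Proposition 3.3(b), $B_u(I)=\rho_{cb}^{-1}(B_u(\rho_{cb}(I)))$ whenever $u\in I\in\Omega_c$. Since $\rho_{cb}$ is onto, the intervals of $u$ in $\Omega_c$ are exactly the preimages of its intervals in $\Omega_b$. Thus (5.2) gives $\pi_u(y_c)=\pi_u(y_b)$.

By Lemma 5.3, the vectors $\pi(y_c)$ are solutions of the gadgets. They agree on the blocks, so they form a solution of the assembly, whose weight is linear in $y$. Conversely, the restrictions of $I^*$ belong to the sets $\Omega_b$ and $\Omega_c$. Their functions $y_I$ satisfy (5.2) and give $I^*$.

Therefore (1.1) is equivalent to maximizing a linear function of $O(n)$ variables in $\{0,1\}$, under $O(n)$ constraints that either fix a variable or have the form $y\le y'$. This is a maximum weight closure problem, which is solved by one minimum cut in a network of the same order of size [10].

Finally, a perfect closed bidirected graph has a perfect underlying graph [4, 11], and a perfect graph has no odd hole. This proves the last assertion. ∎

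We close with three examples in which every port is a single vertex.

- A single $(+,+)$-edge generates all undirected graphs, and falls under the hard case.
- A single $(+,-)$-edge generates the closure problem itself.
- Let the gadget be any undirected graph $H$ whose ports are pairwise joined only by even induced paths. A hole through two or more ports splits into even paths, so every odd hole lies in one copy of $H$. Theorem 3.4 gives a polynomial algorithm for every fixed $H$ of this kind. If $H$ has no odd hole, Theorem 5.4 gives a single minimum cut, although $H$ need not be bipartite or a comparability graph.

We have not decided whether one minimum cut of linear size also suffices for every library whose odd holes have bounded length.
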